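# The Rate of Convergence of Sequential Backfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential backfitting fits an additive model in one pass, computing each partial residual once and never revising it. We ask whether the errors frozen into old residuals wash out, and find the exact convergence exponent for local polynomial smoothers of every order $\ge 1$. With two covariates and local linear smoothing, the minimax rate $n^{-4/5}$ is attained if and only if the maximal correlation $\rho$ of the covariates is below $3/5$. Above this value the risk has order $n^{-2(1-\rho)}$ for every regression function. In general the exponent is determined by the roots of an explicit rational function. Complex roots make the error oscillate in $\log n$, and a smoother that is minimax in one dimension can make the algorithm diverge. We also find the order of the smallest variance at which reweighting the past restores the minimax rate.

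## 1. Introduction

Additive models let a multivariate regression function be estimated at a univariate rate. Let

$$Y_t=m_0+\sum_{j=1}^p m_j(X_t^j)+\epsilon_t,\qquad t=1,2,\ldots \tag{1.1}$$

where the $X_t\in[0,1]^p$ are iid, $\mathbb E\,m_j(X^j)=0$, and the $\epsilon_t\sim N(0,\sigma^2)$, $\sigma>0$, are iid and independent of the design. If the components have $d$ derivatives, the minimax rate is $n^{-2d/(2d+1)}$ (Stone, 1985). When the design density is bounded above and below, dependence among the covariates changes only the constant.

Gu & Lafferty (2012) proposed a local polynomial smoother for data streams in which each observation keeps the bandwidth it received on arrival. They showed that the oversmoothing of early observations does not affect the rate. They also built a sequential backfitting algorithm from this smoother, without a risk analysis. In that algorithm each observation keeps its *partial residuals* as well. An old residual contains the error of an old fit, this error enters the new fit, and from there it enters the new residuals. We ask whether this feedback is as harmless as the old bandwidths. It is harmless up to a sharp threshold of dependence. Beyond the threshold, the design and the kernel determine the exponent.

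Earlier work on online additive models gives sufficient conditions for optimality of other algorithms. Yang & Yao (2021) develop an online version of the smooth backfitting of Mammen et al. (1999), which stores joint statistics of the covariates. Chen & Klusowski (2024) prove that a stochastic gradient method is minimax when its step constant is large relative to the reciprocal of a lower bound on the design density. We know of no necessary and sufficient condition, or exact exponent, for online backfitting. Batch local polynomial backfitting is analyzed by Opsomer & Ruppert (1997), and the operator $T$ below is that of the additive principal components of Donnell et al. (1994). Recursive smoothers, including ones with weights in time, are studied by Hall & Patil (1994), Vilar-Fernández & Vilar-Fernández (2000) and Mokkadem et al. (2009). Our threshold is analogous to the one for stochastic approximation with steps of order $1/t$ (Chung, 1954). Oscillations caused by complex characteristic roots are familiar from search trees and urns (Chern & Hwang, 2001; Janson, 2004). The lower bound in Section 4.2 adapts the gain margin argument of Tannenbaum (1980), which Wu et al. (2024) connect to momentum methods; see also Mohammadi et al. (2022).

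Section 2 defines the algorithm and the memory of a sequential smoother. Section 3 gives the risk for local linear smoothing (Theorem 3.1) and for general order (Theorem 3.2). Section 4 treats reweighting, and Section 5 gives examples of oscillation and divergence. The lemmas are proved in the Appendix.

## 2. Sequential Backfitting

Fix $p\ge2$, $d\ge2$ and $c>0$, and put

$$a=\frac1{2d+1},\qquad \beta=da,\qquad h_t=ct^{-a}.$$

The minimax rate is $n^{-2\beta}$. The kernel $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$. We write $K_h(y)=K(y/h)/h$ and $\nu_i=\int y^iK(y)\,dy$.

### 2.1. The algorithm

Let $U(y)=(1,y,\ldots,y^{d-1})^T$ and $U_t=U(X_t^j-x)$. For $b\ge0$, the sequential smooth of a sequence $r=(r_t)$ against covariate $j$ is

$$\widetilde{\mathcal S}^j_b[r]_n(x)=e_1^T\Big(I+\sum_{t\le n}t^bK_{h_t}(X_t^j-x)U_tU_t^T\Big)^{-1}\sum_{t\le n}t^bK_{h_t}(X_t^j-x)U_tr_t. \tag{2.1}$$

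The smoother of Gu and Lafferty is the case $b=0$, which we call *unweighted*. For use in Section 4, a *smoother* will mean any finite combination $\widetilde{\mathcal S}^j=\sum_b\omega_b\widetilde{\mathcal S}^j_b$ with real coefficients summing to one.

Let $P_ng=n^{-1}\sum_{t\le n}g(X_t^j)$, and let $\mathcal S^j[r]_n=\widetilde{\mathcal S}^j[r]_n-P_n\widetilde{\mathcal S}^j[r]_n$ be the centered fit. At time $t$, sequential backfitting holds all earlier residuals fixed and solves

$$\widehat m_{j,t}=\mathcal S^j[r^j]_t,\qquad r_t^j=Y_t-\bar Y_t-\sum_{k\ne j}\widehat m_{k,t}(X_t^k),\qquad j=1,\ldots,p \tag{2.2}$$

for $r_t^1,\ldots,r_t^p$ by Gauss–Seidel sweeps. Here $\bar Y_t$ is the running mean.

This is Algorithm 1 of Gu & Lafferty (2012), without grid discretization and with three details made definite. The matrix recursion starts from $I$. Centering subtracts the empirical mean from the fitted function and leaves the sums in (2.1) unchanged. Finally, the sweeps are run to convergence when the $p$ coefficients $\partial\widehat m_{k,t}(X_t^k)/\partial r_t^k$ have absolute sum at most $1/2$, so that (2.2) is diagonally dominant. Otherwise a fixed number of sweeps is made. Section A.1 shows that there are only finitely many such *exceptional steps*.

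### 2.2. The memory of a smoother

For a single $b$, let $\alpha_i=1+b-ia$ and $\Gamma=(\nu_{i+l}/\alpha_{i+l})_{0\le i,l<d}$. This is the Gram matrix of the functions $(yu^{-a})^i$ under $u^bK(y)\,du\,dy$, $0<u<1$, so it is invertible. Put $(q_0,\ldots,q_{d-1})^T=\Gamma^{-1}e_1$ and

$$\mathcal K(u,y)=\sum_{i<d}q_iu^{\alpha_i-1}y^iK(y).$$

For a general smoother, combine these kernels with the coefficients $\omega_b$. Define the *memory* $w$ and its transform $W$ by

$$w(u)=\int\mathcal K(u,y)\,dy,\qquad W(z)=\int_0^1w(u)u^{-z}\,du. \tag{2.3}$$

The function $W$ extends to a rational function with $W(0)=1$ and $W(\infty)=0$. Its poles are real and at least $\beta+2a$.

At time $n$, observation $t$ carries total weight about $w(t/n)/n$. The unweighted local linear smoother has $w\equiv1$. For $d\ge3$ the unweighted memory need not be constant, or even positive.

Let $H=\bigoplus_jL^2(f_j)$, where $f_j$ is the density of $X^j$, and let $\Pi$ subtract from each component its mean under $f_j$. Define

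$$(Tg)_j=\Pi\sum_{k\ne j}\mathbb E[g_k(X^k)\mid X^j=\cdot\,],\qquad (\mathcal Wg)_t=\frac1t\int_1^tw(s/t)\,g_s\,ds.$$

Here $T$ acts on $H$, and $\mathcal W$ acts on families indexed by time. Heuristically, the error $\Delta_t=(\widehat m_{j,t}-m_j)_{j\le p}$ satisfies $\Delta+\mathcal WT\Delta\approx{}$(univariate smoothing error). If $T\phi=\mu\phi$, the left side nearly vanishes on $t^{-z}\phi$ when

$$1+\mu W(z)=0. \tag{2.4}$$

We will prove that these modes govern the risk, and that the noise always excites the slowest ones when they decay more slowly than $t^{-\beta}$.

## 3. Risk Analysis

We assume that each $m_j\in C^d[0,1]$, that the pairwise densities $f_{jk}$ are Lipschitz on $[0,1]^2$, and that each $f_j$ is positive on $[0,1]$. Then $T$ is compact and self-adjoint, and maps $H$ boundedly into the Lipschitz functions.

For centered $g$ we have $\langle g,(I+T)g\rangle=\mathbb E(\sum_jg_j(X^j))^2$, so the spectrum of $T$ lies in $[-1,p-1]$. We assume that the model is identifiable, that is,

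$$\lambda=1+\min\operatorname{spec}T>0.$$

For $p=2$, $\lambda=1-\rho$, where $\rho$ is the maximal correlation of $X^1$ and $X^2$. We write $\Pi_\mu$ for the projection on the eigenspace of $\mu$.

We study the conditional risk

$$R_n=\mathbb E\big[\|\Delta_n\|^2\mid X_1,X_2,\ldots\big].$$

All statements hold for almost every design sequence, and implicit constants may depend on that sequence. The variance and bias constants of the univariate smoothers are

$$V=\frac{p\sigma^2}c\iint\mathcal K(u,y)^2u^a\,dy\,du,\qquad B_j=\frac{c^d}{d!}\,\Pi m_j^{(d)}\iint\mathcal K(u,y)\,y^du^{-\beta}\,dy\,du. \tag{3.1}$$

### 3.1. Local Linear Backfitting

We start with the case where the answer is simplest.

**Theorem 3.1.** *Let $d=2$ and use the unweighted smoother, so that $B_j=\frac56c^2\nu_2\Pi m_j''$.*

1. *If $\lambda>2/5$, then $n^{4/5}R_n\to\frac{5p\sigma^2}{6c}\int K^2+\|(I+\frac53T)^{-1}B\|^2$.*
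2. *If $\lambda=2/5$, then $n^{4/5}(\log n)^{-2}R_n\to\frac9{25}\|\Pi_{-3/5}B\|^2$.*
3. *If $\lambda<2/5$, then $n^\lambda\Delta_n$ converges almost surely to a nonzero random eigenvector of $T$ with eigenvalue $\lambda-1$, and $n^{2\lambda}R_n$ has a finite positive limit.*

*In particular, $R_n=O(n^{-4/5})$ for all $C^2$ components if and only if $\lambda>2/5$.*

Part 3 holds even when $m\equiv0$, where the algorithm starts at the truth. The proof is at the end of Section 3.2.

### 3.2. Local Polynomial Backfitting

A *root* is a complex solution $z$ of (2.4) for some eigenvalue $\mu$ of $T$. That eigenvalue is necessarily $\mu(z)=-1/W(z)$. Put

$$\gamma_*=\inf\{\operatorname{Re}z: z\text{ is a root}\},\qquad\inf\emptyset=\infty.$$

We compare (2.2) with the integral equation in a norm that records three kinds of size, an idea related to collectively compact approximation (Anselone, 1971). Extend sequences to real $t\ge1$ through $\lfloor t\rfloor$. Let $\eta=a/100$, $\tau=3\eta$ and $t'=t-t^{1-\tau}/2$. For a family $g=(g_t)$ of complex functions on $[0,1]$, or of $p$-tuples of them, define

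$$\operatorname{osc}_tg=\sup\big\{|g_t(x)-g_s(y)|:\ \max(1,t')\le s\le t,\ |x-y|\le t^{-a-\tau}\big\},$$

$$\|g\|_{\gamma,N}=\sup_{1\le t\le N}t^\gamma\big(\|g_t\|+t^{-\eta}\|g_t\|_\infty+t^\eta\operatorname{osc}_tg\big).$$

An unmarked norm is the $L^2$ norm, and $\|g\|_\gamma=\sup_N\|g\|_{\gamma,N}$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Constants $C$ never depend on $N$.

**Lemma 3.1.** *Let $-\infty<\gamma\le\beta+a$. There is a constant $C$ such that the following hold simultaneously for all $r$ and $g$.*

*(a) If $|r_s|\le s^{-\gamma}$ for $s\le N$, then $\|\mathcal S^j[r]\|_{\gamma,N}\le C$.*

*(b) Let $r_s=g_s(X_s^k)$, where $k=j$ is allowed, and let $\bar g_s(x)=\mathbb E[g_s(X^k)\mid X^j=x]$ with $g_s$ held fixed. If $\|g\|_{\gamma,N}\le1$ and $\|\bar g_s\|_{\rm Lip}\le s^{-\gamma}$ for $s\le N$, then*

$$\|\mathcal S^j[r]-\Pi\mathcal W\bar g\|_{\gamma+\eta,N}\le C.$$

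Because the lemma is uniform in $g$, it applies to families that depend on the data. The next lemma describes the error of an oracle who knows the other components.

**Lemma 3.2.** *Let $\Delta^{\rm or}=(\mathcal S^j[m_j(X^j)+\epsilon]-m_j)_{j\le p}$. Almost surely, $\|\Delta^{\rm or}\|_\gamma<\infty$ for all $\gamma<\beta$, and $t^\beta\Delta^{\rm or}_t=B+\zeta_t$, where $\zeta_t\to0$ weakly in $H$ and $\|\zeta_t\|^2\to V$.*

**Lemma 3.3.** *For locally bounded $F$, the equation $g+\mathcal WTg=F$ has the unique locally bounded solution*

$$g_t=F_t-\int_1^tG(t/s)\,TF_s\,\frac{ds}s, \tag{3.2}$$

*where $G(v)$ is a function of $T$ with the following properties.*

*(a) If $\gamma<\gamma_*$ and $\gamma\le\beta+a$, then $\|G(v)\|\le Cv^{-\gamma}$ and $\|g\|_{\gamma,N}\le C\|F\|_{\gamma,N}$. For $\operatorname{Re}z<\gamma$,*

$$\int_1^\infty v^{z-1}G(v)\,dv=W(z)(I+W(z)T)^{-1}.$$

*(b) If $\gamma_*\le\beta$, the set $Z_0$ of roots with real part $\gamma_*$ is finite and nonempty. For some $\delta>0$,*

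$$G(v)=\sum_{z\in Z_0}v^{-z}Q_z(\log v)\,\Pi_{\mu(z)}+O(v^{-\gamma_*-\delta}),$$

*where $Q_z$ is a nonzero polynomial whose degree is one less than the multiplicity of $z$ in (2.4).*

These lemmas are proved in Sections A.1, A.2 and A.3. When $\gamma_*\le\beta$, let $\ell+1$ be the largest multiplicity in $Z_0$, and let $Z\subseteq Z_0$ be the roots that attain it.

**Theorem 3.2.** *For every $d\ge2$ and every smoother, the following hold.*

1. *If $\gamma_*>\beta$, then $n^{2\beta}R_n\to V+\|(I+W(\beta)T)^{-1}B\|^2$.*
2. *If $\gamma_*=\beta$, then $n^{-2\beta}\lesssim R_n\lesssim n^{-2\beta}(\log n)^{2\ell+2}$.*
3. *If $\gamma_*<\beta$, then $R_n\asymp n^{-2\gamma_*}(\log n)^{2\ell}$ for every $m$. Almost surely,*

$$\Delta_n=(\log n)^\ell\Big(\sum_{z\in Z}n^{-z}\xi_z+o(n^{-\gamma_*})\Big)\quad\text{in }H. \tag{3.3}$$

*Each $\xi_z$ is almost surely nonzero and satisfies $T\xi_z=\mu(z)\xi_z$. Given the design, their real and imaginary parts are jointly Gaussian.*

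*Proof.* **The error equation.** Let $(\mathcal Ag)_j$ be the result of applying $\mathcal S^j$ to the sequence $\sum_{k\ne j}g_{k,t}(X_t^k)$, and put $\mathcal D=\mathcal A-\mathcal WT$. For $k\ne j$ we have $\|\bar g_s\|_{\rm Lip}\le C\|g_s\|$, so Lemma 3.1(b) gives

$$\|\mathcal Dg\|_{\gamma+\eta,N}\le C\|g\|_{\gamma,N}\qquad(\gamma\le\beta+a). \tag{3.4}$$

Substituting (1.1) in (2.2) yields

$$\Delta+\mathcal WT\Delta=F,\qquad F=F^0-\mathcal D\Delta,\qquad F^0=\Delta^{\rm or}+\mathcal S[m_0-\bar Y+\iota],$$

where $\iota_t^j$ vanishes except at the exceptional steps. Since $1/2=\beta+a/2$,

$$m_0-\bar Y_t=O(t^{-1/2}\log 2t)=O(t^{-\beta-a/4}).$$

Lemma 3.1(a) therefore gives $\|F^0-\Delta^{\rm or}\|_{\beta+a/4}<\infty$.

Let $\gamma<\min(\gamma_*,\beta)$. By Lemma 3.3(a) and (3.4), for every $s\ge1$,

$$\begin{aligned}\|\Delta\|_{\gamma,N}&\le C\|F^0\|_\gamma+C\|\Delta\|_{\gamma-\eta,N}\\&\le C\|F^0\|_\gamma+C\|\Delta\|_{\gamma,s}+Cs^{-\eta}\|\Delta\|_{\gamma,N}.\end{aligned} \tag{3.5}$$

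The truncated norms are finite. Choose $s$ with $Cs^{-\eta}\le1/2$ and let $N\to\infty$ to get $\|\Delta\|_\gamma<\infty$. By (3.4) again,

$$\|(\mathcal D\Delta)_t\|=O\big(t^{-\min(\gamma_*,\beta)-\eta/2}\big). \tag{3.6}$$

Given the design, $(\Delta_n)$ is a Gaussian sequence. An almost surely finite measurable seminorm of a Gaussian vector is square integrable (Fernique, 1970). Hence any almost sure rate for $\|\Delta_n\|^2$ is also an upper rate for $R_n$, and normalized limits pass to $R_n$ by dominated convergence.

**Parts 1 and 2.** Here (3.6) and Lemma 3.2 give $t^\beta F_t=B+\zeta_t+o(1)$. As $T$ is compact, $t^\beta TF_t\to TB$ in norm. If $\gamma_*>\beta$, substitute $v=t/s$ in (3.2) and use dominated convergence:

$$\begin{aligned}t^\beta\Delta_t&=B+\zeta_t-W(\beta)(I+W(\beta)T)^{-1}TB+o(1)\\&=(I+W(\beta)T)^{-1}B+\zeta_t+o(1).\end{aligned}$$

Since $\zeta_t\to0$ weakly, part 1 follows.

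If $\gamma_*=\beta$, the upper bound follows from (3.2) and Lemma 3.3(b). The argument for part 1 still applies on the orthogonal complement of the eigenspaces belonging to $Z_0$. These eigenspaces have finite total dimension, so $\liminf t^{2\beta}\|\Delta_t\|^2\ge V>0$. Fatou's lemma gives the lower bound.

**Part 3: the expansion.** Now $\|F_t\|=O(t^{-\gamma_*-\delta})$ for some $\delta>0$. Inserting Lemma 3.3(b) in (3.2) gives (3.3), with

$$\xi_z=c_z\int_1^\infty t^{z-1}\,\Pi_{\mu(z)}F_t\,dt. \tag{3.7}$$

Here $c_z\ne0$ is $-\mu(z)$ times the leading coefficient of $Q_z$. The $\xi_z$ are almost sure limits of affine functions of the noise, so they are conditionally Gaussian. The upper bound on $R_n$ follows from (3.3).

**Part 3: the slow modes are present.** We construct a perturbation of finitely many responses that excites one chosen mode. Fix $z_0\in Z$, let $\mu=\mu(z_0)$, and let $\phi$ be a real unit eigenvector for $\mu$. Since $\phi=T\phi/\mu$, it is centered and Lipschitz.

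The functions $v^{z-1}$ are linearly independent. So there is a complex Lipschitz function $\psi$, supported in $[1,2]$, with $\int v^{z-1}\psi(v)\,dv=\mathbf 1\{z=z_0\}$ for $z\in Z$. For large $s$ put

$$\psi_s(t)=\psi(t/s),\qquad y_t=\psi_s(t)\sum_k\phi_k(X_t^k).$$

The algorithm is linear in the responses. Let $\Delta^y$ be its output on the responses $y_t$. This vanishes for $t\le s$. When $s$ is past the exceptional steps, it satisfies the error equation with $F^0=\mathcal S[y-\bar y]$.

Take $\gamma=\gamma_*-\eta/2$. Lemma 3.1(b), applied to $g_t=\psi_s(t)\phi_k$ for every pair $(j,k)$, gives

$$\|\mathcal S[y]-(1+\mu)(\mathcal W\psi_s)\phi\|_{\gamma+\eta}\le Cs^\gamma,$$

with $C$ independent of $s$. By (A.1) and summation by parts, $|\bar y_t|\le Ct^{-1}s^{1/2}(\log s)\mathbf 1\{t\ge s\}$. This is at most $Cs^\gamma t^{-\gamma-\eta}$. Lemma 3.1(a) now gives $\|\mathcal S[\bar y]\|_{\gamma+\eta}\le Cs^\gamma$ and $\|F^0\|_\gamma\le Cs^\gamma$.

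In (3.5) the term $\|\Delta^y\|_{\gamma,s}$ is zero. Thus $\|\Delta^y\|_\gamma\le Cs^\gamma$, and $\|\mathcal D\Delta^y\|_{\gamma+\eta}\le Cs^\gamma$. Altogether,

$$F^y_t=(1+\mu)(\mathcal W\psi_s)_t\,\phi+O(s^\gamma t^{-\gamma_*-\eta/2}).$$

So $\Delta^y$ also has an expansion (3.3). By Fubini's theorem,

$$\int_1^\infty t^{z-1}(\mathcal W\psi_s)_t\,dt=W(z)s^z\int v^{z-1}\psi(v)\,dv,$$

and (3.7) becomes

$$\langle\xi_z^y,\phi\rangle=c_{z_0}(1+\mu)W(z_0)\,s^{z_0}\,\mathbf 1\{z=z_0\}+O(s^{\gamma_*-\eta/2}),\qquad z\in Z.$$

We have $1+\mu\ge\lambda>0$ and $W(z_0)=-1/\mu\ne0$. Fix $s$ so large that the coefficient at $z_0$ has modulus more than twice the sum of the other moduli. Then $\|\Delta_n^y\|\gtrsim n^{-\gamma_*}(\log n)^\ell$.

Write $L_{n,t}\in H$ for the coefficient of $Y_t$ in the fit at time $n$. By Cauchy–Schwarz,

$$R_n\ge\sigma^2\sum_t\|L_{n,t}\|^2\ge\frac{\sigma^2\|\Delta_n^y\|^2}{\sum_t|y_t|^2},$$

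which is the lower bound.

Finally, one of $\operatorname{Re}y$ and $\operatorname{Im}y$, call it $y^\circ$, has $\xi_{z_0}^{y^\circ}\ne0$. Adding $xy^\circ$ to the noise adds $x\xi_{z_0}^{y^\circ}$ to $\xi_{z_0}$. So $\xi_{z_0}$ vanishes at no more than one point of each line parallel to $y^\circ$. The component of the noise along $y^\circ$ is Gaussian and independent of the rest. Hence $\xi_{z_0}\ne0$ almost surely. □

*Proof of Theorem 3.1.* Here $\mathcal K(u,y)=K(y)$, $W(z)=1/(1-z)$ and $G(v)=v^{-(I+T)}$. The roots are the numbers $1+\mu$ with $\mu\neq0$, and they are simple. Parts 1 and 3 are therefore cases of Theorem 3.2.

If $\lambda=2/5$, equation (3.2) gives

$$\begin{aligned}t^{2/5}\Pi_{-3/5}\Delta_t&=O(1)+\tfrac35\int_1^ts^{2/5}\Pi_{-3/5}F_s\,\frac{ds}s\\&=\big(\tfrac35\Pi_{-3/5}B+o(1)\big)\log t.\end{aligned}$$

The rest of $\Delta_t$ is $O(t^{-2/5})$, which proves part 2. The limit is positive when $(m_j'')_j$ is an eigenvector for $-3/5$, which proves the last claim. □

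The lower bounds pass to the unconditional risk by Fatou's lemma. The upper rates are uniform over bounded sets of components in $C^d$, by the uniform boundedness principle, since the bias is linear in $m$ and the variance does not depend on $m$.

The same rates hold for prediction. The squared prediction error lies between $\lambda\|\Pi\Delta_n\|^2$ and $(p+1)\{\|\Delta_n\|^2+(\bar Y_n-m_0)^2\}$, and each lower bound above applies equally to $\Pi\Delta_n$.

## 4. Extensions

We now ask whether weights in time can repair the algorithm, and at what cost. We use the designs with $p=2$ and density

$$f_\rho(x^1,x^2)=1+2\sum_{k\ge1}\rho^k\cos2\pi k(x^1-x^2),\qquad 0<\rho<1. \tag{4.1}$$

This Poisson kernel is smooth and positive, with uniform marginals. The nonzero eigenvalues of $T$ are $\pm\rho^k$, $k\ge1$, so $\lambda=1-\rho$.

### 4.1. Forgetting the past

**Proposition 4.1.** *Fix $d$ and $K$. For each design, the smoother $\widetilde{\mathcal S}_b$ gives the minimax rate for all sufficiently large $b$. On the other hand, for each smoother and each $\delta>0$, every design with sufficiently small $\lambda$ has $R_n\gtrsim n^{-\delta}$.*

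*Proof.* As $b\to\infty$, $\alpha_0\Gamma$ tends to the positive definite matrix $(\nu_{i+l})$. Thus the numbers $q_i\nu_i/\alpha_i$, which sum to one, stay bounded. Uniformly on $\operatorname{Re}z\le\beta$,

$$W(z)=\sum_i\frac{q_i\nu_i}{\alpha_i}\,\frac{\alpha_i}{\alpha_i-z}=\frac{\alpha_0}{\alpha_0-z}+O(1/b).$$

So $\operatorname{Re}W(z)$ lies within $O(1/b)$ of $[0,1]$. At a root, $W(z)=-1/\mu$ is at most $-1/(p-1)$ or at least $1+\lambda$. Hence $\gamma_*>\beta$ for large $b$.

For the second claim we may assume $\delta<2\beta$. By the open mapping theorem, $W$ maps the disc $|z|<\delta/2$ onto a neighborhood of $W(0)=1$. For small $\lambda$ this neighborhood contains $1/(1-\lambda)$, so $\gamma_*<\delta/2$. Apply Theorem 3.2. □

### 4.2. The variance cost of the repair

Let $d=2$. Then $w(u)=\sum_b\omega_b(1+b)u^b$ and $\mathcal K(u,y)=w(u)K(y)$, so

$$V=\frac{p\sigma^2}c\Big(\int K^2\Big)\,\mathcal V(w),\qquad \mathcal V(w)=\int_0^1w(u)^2u^{1/5}\,du.$$

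Say that a smoother *tolerates* $\lambda_0$ if algorithm (2.2) has $R_n=O(n^{-4/5})$ for every $p$, every design with $\lambda\ge\lambda_0$, and all $C^2$ components. The best smoothers turn out to give negative weight to part of the past.

**Theorem 4.1.** *Let $0<\lambda_0\le1/5$. Over the smoothers that tolerate $\lambda_0$,*

$$\frac1{5\sqrt{\lambda_0}}\le\inf\mathcal V(w)\le\frac{16}{\sqrt{\lambda_0}},\qquad\text{whereas}\qquad\frac1{10\lambda_0}\le\inf_{w\ge0}\mathcal V(w)\le\frac1{\lambda_0}.$$

*Proof.* The single weight $b=1/\lambda_0-1$ has $w\ge0$ and roots $(1+b)(1+\mu)\ge1$. Its variance factor is $(1+b)^2/(2b+6/5)\le1/\lambda_0$.

For the other upper bound, put $\Omega=\lambda_0^{-1/2}$ and

$$w(u)=(4\Omega-2)u^{2\Omega-1}-(\Omega-1)u^{\Omega-1}.$$

This integrates to one. Also $|w(u)|\le4\Omega u^{\Omega-1}$, so $\mathcal V(w)\le16\Omega$. Equation (2.4) becomes

$$z^2-z+(1+\mu)\{2\Omega^2-(3\Omega-1)z\}=0.$$

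Both zeros of a real monic quadratic have real part above $x$ exactly when their sum exceeds $2x$ and the quadratic is positive at $x$. Here the sum exceeds $1$, and the value at $2/5$ is at least $-6/25+\lambda_0\Omega^2>0$. So $\gamma_*>2/5$.

Now let $w$ tolerate $\lambda_0$. Apply Theorem 3.2(3) to the designs (4.1) with $\rho\le1-\lambda_0$. It shows that $W$ omits the ray $[1/(1-\lambda_0),\infty)$ on the half-plane $\operatorname{Re}z<2/5$. Also, by Cauchy–Schwarz,

$$\mathcal V(w)\ge(2x+4/5)\,W(-x)^2,\qquad x\ge0. \tag{4.2}$$

On that half-plane, $\Psi=\sqrt{1-(1-\lambda_0)W}$ is analytic and has positive real part. It is real on the real axis, and $\Psi(0)=\sqrt{\lambda_0}$. Harnack's inequality gives $\Psi(-x)\le\sqrt{\lambda_0}\,(1+5x/2)$. Choose $x\ge0$ with $1+5x/2=(5\lambda_0)^{-1/2}$. Then $W(-x)\ge4/5$, and (4.2) gives

$$\mathcal V(w)\ge(4/5)^3(5\lambda_0)^{-1/2}\ge\frac1{5\sqrt{\lambda_0}}.$$

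If $w\ge0$, it is a probability density with $W(2/5)\le1/(1-\lambda_0)$. Jensen's inequality gives

$$W(-x)\ge W(2/5)^{-5x/2}\ge(1-\lambda_0)^{5x/2}.$$

At $x=1/(5\lambda_0)$ this is at least $1/2$, and (4.2) gives $\mathcal V(w)\ge1/(10\lambda_0)$. □

## 5. Examples

We evaluate Theorem 3.2 for the unweighted local quadratic smoother. Here $d=3$ and the minimax rate is $n^{-6/7}$. Let $\kappa=\nu_4/\nu_2^2$ be the kurtosis of the kernel, and put $\theta=(25\kappa-15)/(25\kappa-21)$. Inverting $\Gamma$ gives

$$w(u)=\frac{25\kappa-15u^{-2/7}}{25\kappa-21},\qquad W(z)=\frac{5/7-\theta z}{(1-z)(5/7-z)}.$$

The oldest observations thus have negative weight. Equation (2.4) reads

$$z^2-\big(\tfrac{12}7+\theta\mu\big)z+\tfrac57(1+\mu)=0. \tag{5.1}$$

By the criterion for quadratics used above, $\gamma_*>3/7$ exactly when every eigenvalue $\mu$ satisfies

$$7\theta\mu>-6\qquad\text{and}\qquad 8+(35-21\theta)\mu>0.$$

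**Oscillation.** The Epanechnikov kernel has $\kappa=15/7$ and $\theta=45/38$. For $p=2$ the condition is $\rho<76/105\approx0.724$. For $76/105<\rho\le0.78$, the leading roots form a nonreal pair $\gamma_*\pm i\varpi$ with $\gamma_*=6/7-45\rho/76$. Therefore

$$n^{\gamma_*}\Delta_n=2\operatorname{Re}\big(\xi e^{-i\varpi\log n}\big)+o(1),\qquad\xi\ne0.$$

The normalized error oscillates slowly forever and has no limit.

**Divergence.** Take a kernel with $\kappa=27/25$, for example two symmetric triangular bumps of suitable width. Then $\theta=2$. By Lemma 3.2, the univariate smoother attains the rate $n^{-6/7}$. But for $\mu<-6/7$ the zeros of (5.1) have negative sum, so $\gamma_*<0$. On the smooth, positive design (4.1) with $\rho=9/10$,

$$R_n\asymp n^{3/35}\to\infty\qquad\text{for every }m.$$

The table lists the exponent $s$ in $R_n\asymp n^{-s}$ for the designs (4.1). The entries are computed from the theorems, not from simulation.

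| Unweighted smoother | $\rho=0.4$ | $\rho=0.5$ | $\rho=0.75$ | $\rho=0.9$ |
|---|---|---|---|---|
| Local linear | 0.800 | 0.800 | 0.500 | 0.200 |
| Local quadratic, Epanechnikov | 0.857 | 0.857 | 0.826 | 0.281 |
| Local quadratic, $\kappa=27/25$ | 0.857 | 0.714 | 0.214 | −0.086 |

## 6. Summary and Conclusions

Up to logarithmic factors, the conditional risk of sequential backfitting is $n^{-2\min(\beta,\gamma_*)}$. The exponent $\gamma_*$ comes from the equation $1+\mu W(z)=0$, in which the design enters through $\mu$ and the smoother through $W$. Old residuals can therefore slow the algorithm, make it oscillate, or make it diverge. Reweighting restores the minimax rate. For local linear smoothing the least variance factor for doing so has order $\lambda_0^{-1/2}$, against $\lambda_0^{-1}$ for nonnegative memory. That bound concerns algorithm (2.2), in which one fit serves both for residuals and for output. We have not determined its sharp constant, the exact logarithmic factor at $\gamma_*=\beta$ for $d\ge3$, or upper bounds on the unconditional risk.

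## References

Anselone, P. M. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall, 1971.

Chen, X. and Klusowski, J. M. Stochastic gradient descent for nonparametric additive regression. arXiv:2401.00691, 2024.

Chern, H.-H. and Hwang, H.-K. Phase changes in random $m$-ary search trees and generalized quicksort. *Random Structures & Algorithms*, 19, 2001.

Chung, K. L. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25, 1954.

Donnell, D. J., Buja, A., and Stuetzle, W. Analysis of additive dependencies and concurvities using smallest additive principal components. *Annals of Statistics*, 22, 1994.

Fernique, X. Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris*, 270, 1970.

Gu, H. and Lafferty, J. Sequential nonparametric regression. In *ICML*, 2012. arXiv:1206.6408.

Hall, P. and Patil, P. On the efficiency of on-line density estimators. *IEEE Transactions on Information Theory*, 40, 1994.

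Janson, S. Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Processes and their Applications*, 110, 2004.

Kiefer, J. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11, 1961.

Mammen, E., Linton, O., and Nielsen, J. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics*, 27, 1999.

Mohammadi, H., Razaviyayn, M., and Jovanović, M. R. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.

Mokkadem, A., Pelletier, M., and Slaoui, Y. Revisiting Révész's stochastic approximation method for the estimation of a regression function. *ALEA*, 6, 2009.

Opsomer, J. D. and Ruppert, D. Fitting a bivariate additive model by local polynomial regression. *Annals of Statistics*, 25, 1997.

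Stone, C. J. Additive regression and other nonparametric models. *Annals of Statistics*, 13, 1985.

Tannenbaum, A. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32, 1980.

Vilar-Fernández, J. A. and Vilar-Fernández, J. M. Recursive local polynomial regression under dependence conditions. *Test*, 9, 2000.

Wu, W., Chen, J., Jovanović, M. R., and Georgiou, T. T. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

Yang, Y. and Yao, F. Online generalized additive model. arXiv:2112.09497, 2021.

## A. Proofs of the Lemmas

We use one property of the design sequence. By the law of the iterated logarithm for multivariate empirical distribution functions (Kiefer, 1961), almost surely

$$\big|\#\{s\le t:X_s^j\in J,\ X_s^k\in J'\}-t\,\mathbb P(X^j\in J,\ X^k\in J')\big|\le Ct^{1/2}\log2t \tag{A.1}$$

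for all $j,k$, all real $t\ge1$ and all intervals $J,J'$. Fix such a design. Integration by parts gives $|P_tg-\int gf_j|\le C\|g\|_{\rm Lip}\,t^{-1/2}\log2t$.

### A.1. Proof of Lemma 3.1

All times below are at most $N$. For a Lipschitz function $L$ vanishing outside $[-1,1]$, and for $\alpha\ge\gamma+a$, put

$$M_{L,\alpha}[r]_t(x)=t^{-\alpha}\sum_{s\le t}s^{\alpha-1}h_s^{-1}L\Big(\frac{X_s^j-x}{h_s}\Big)r_s.$$

Cut time into blocks $(u',u]$, starting from $u=t$ and working backward until $u\le2$. The remaining times contribute $O(t^{-\alpha})$. By (A.1), a block contains $O(u^{1-\tau}h_u)$ indices with $|X_s^j-x|\le Ch_u$. For $\delta>0$, the sum of $u^{\delta-\tau}$ over the blocks is $O(t^\delta)$, by comparison with $\int_1^ts^{\delta-1}ds$.

**Size and oscillation.** If $|r_s|\le s^{-\gamma}$, then

$$\|M_{L,\alpha}[r]_t\|_\infty\le Ct^{-\gamma},\qquad\operatorname{osc}_tM_{L,\alpha}[r]\le Ct^{-\gamma-\tau}. \tag{A.2}$$

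Indeed, a block contributes $O(t^{-\alpha}u^{\alpha-\gamma-\tau})$, which proves the first bound. Moving $x$ by $t^{-a-\tau}$ changes each kernel value by at most $Ct^{-\tau}\mathbf 1\{|X_s^j-x|\le Ch_s\}$. Moving the time within $[t',t]$ removes at most the latest block and changes $t^{-\alpha}$ by a factor $1+O(t^{-\tau})$. This proves the second bound.

The same proof works if $L((X_s^j-x)/h_s)r_s$ is replaced by any function of $x$ that vanishes for $|x-X_s^j|>h_s$, is bounded by $Cs^{-\gamma}$, and has Lipschitz constant $Cs^{-\gamma}/h_s$.

**Sums and integrals.** Let $r_s=g_s(X_s^k)$ be as in part (b), and extend $f_j$ by zero. We claim that, uniformly in $x$,

$$M_{L,\alpha}[r]_t(x)=t^{-\alpha}\int_1^ts^{\alpha-1}\int L(y)\,(f_j\bar g_s)(x+h_sy)\,dy\,ds+O(t^{-\gamma-\eta}). \tag{A.3}$$

The main term is obtained by replacing the counting measure of the points $(s,X_s)$ by $ds\otimes\mathbb P$.

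On a block $(u',u]$, divide each coordinate into equal intervals of length between $u^{-a-\tau}/2$ and $u^{-a-\tau}$. In the summand $s^{\alpha-1}h_s^{-1}L((X^j-x)/h_s)g_s(X^k)$, replace $s$ by $u$ and each coordinate by the left endpoint of its interval. Since $\|g_s\|_\infty\le s^{-\gamma+\eta}$ and $\operatorname{osc}_ug\le u^{-\gamma-\eta}$, the summand changes by at most

$$Cu^{\alpha-1-\gamma-\eta}h_u^{-1}\mathbf 1\{|X^j-x|\le Ch_u\}.$$

Under either measure, this costs $O(u^{\alpha-\gamma-\eta-\tau})$.

The resulting step function is $O(u^{\alpha-1+a-\gamma+\eta})$ and is supported on $O(u^{a+2\tau})$ cells. By (A.1), its two integrals differ by

$$O\big(u^{\alpha-\gamma-1/2+2a+2\tau+\eta}\log2u\big)=O(u^{\alpha-\gamma-\eta-\tau}),$$

because $2a+3\tau+2\eta=2.11a<1/2$. Summing over the blocks proves (A.3).

The main term in (A.3) is $O(t^{-\gamma})$ everywhere, and the times $s\le\sqrt t$ contribute $O(t^{-\gamma-a/2})$ to it. For later times, $h_s\le ct^{-a/2}$. Hence, uniformly on $I_t=[ct^{-a/2},1-ct^{-a/2}]$,

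$$M_{L,\alpha}[r]_t(x)=f_j(x)\Big(\int L\Big)\,t^{-\alpha}\int_1^ts^{\alpha-1}\bar g_s(x)\,ds+O(t^{-\gamma-\eta}). \tag{A.4}$$

**The Gram matrix.** By linearity it suffices to treat one value of $b$. Write $K_i(y)=y^iK(y)$ and $M_i=M_{K_i,\alpha_i}$. Rescaling the $i$th coordinate of $U_s$ by $h_t^{-i}$ turns (2.1) into

$$\widetilde{\mathcal S}^j_b[r]_t=e_1^T\Sigma_t^{-1}\big(M_i[r]_t\big)_{i<d},\qquad(\Sigma_t)_{il}=M_{i+l}[1]_t+\delta_{il}\,t^{-1-b}h_t^{-2i}. \tag{A.5}$$

The last term is $O(t^{-3a})$. We have $\alpha_i\ge\beta+2a$ for $i<d$, and $\alpha_i\ge2a$ for $i<2d$. So the estimates above apply to $M_i[r]$ with any $\gamma\le\beta+a$, and to $M_{i+l}[1]$ with $\gamma=0$.

By (A.3), for a unit vector $v$,

$$v^T\Sigma_t(x)v=t^{-1-b}\int_1^ts^b\int K(y)\{v^TU(yh_s/h_t)\}^2f_j(x+h_sy)\,dy\,ds+O(t^{-\eta}).$$

Restrict to $s\in[t/2,t]$, and to a half of $[-1,1]$ on which $x+h_sy\in[0,1]$. For large $t$, the right side is then bounded below by a positive constant. For bounded $t$, the diagonal term in (A.5) gives such a bound. Together with (A.2) and (A.4), this yields

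$$\|\Sigma_t^{-1}\|_\infty\le C,\qquad\operatorname{osc}_t\Sigma^{-1}\le Ct^{-\tau},\qquad\Sigma_t^{-1}=\Gamma^{-1}/f_j+O(t^{-\eta})\ \text{ on }I_t. \tag{A.6}$$

In particular, the coefficient of $r_t$ in $\mathcal S^j[r]_t$ is uniformly $O(1/(th_t))$. So there are only finitely many exceptional steps.

**Centering.** For any family $g$,

$$\Big|P_tg_t-\int g_tf_j\Big|+\operatorname{osc}_t(P_\cdot\,g_\cdot)\le C\big(\operatorname{osc}_tg+t^{-\tau}\|g_t\|_\infty\big). \tag{A.7}$$

For the first term, apply (A.1) to $O(t^{a+\tau})$ intervals and use $a+2\tau<1/2$. For the second, $P_s$ and $P_t$ differ by $O(t^{-\tau})$ in total variation when $s\in[t',t]$.

**Conclusion.** If $|r_s|\le s^{-\gamma}$, then (A.2) and (A.5)–(A.7) give

$$\|\mathcal S^j[r]_t\|_\infty\le Ct^{-\gamma},\qquad\operatorname{osc}_t\mathcal S^j[r]\le Ct^{-\gamma-\tau}, \tag{A.8}$$

and the same bounds for $\widetilde{\mathcal S}^j$. This proves (a).

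For (b), put $E=\mathcal S^j[r]-\Pi\mathcal W\bar g$. We bound the three parts of its norm.

- By (A.3) and (A.6), $\|E_t\|_\infty\le Ct^{-\gamma}$.
- By (A.8) with $\gamma-\eta$ in place of $\gamma$, both $\mathcal S^j[r]$ and $\widetilde{\mathcal S}^j[r]$ have oscillation $O(t^{-\gamma-2\eta})$. The family $\mathcal W\bar g$ has Lipschitz norm $O(t^{-\gamma})$ and time derivative $O(t^{-\gamma-1})$. So $\operatorname{osc}_tE\le Ct^{-\gamma-2\eta}$.
- By (A.4) and (A.6), $\widetilde{\mathcal S}^j[r]_t=(\mathcal W\bar g)_t+O(t^{-\gamma-\eta})$ on $I_t$. The complement of $I_t$ has length $O(t^{-a/2})$, and both functions are $O(t^{-\gamma})$ there. Using (A.7) for the centering, $\|E_t\|\le Ct^{-\gamma-\eta}$.

Together these say that $\|E\|_{\gamma+\eta,N}\le C$. □

### A.2. Proof of Lemma 3.2

**Bias.** Again take one value of $b$. Write $m_j(X)$ as its Taylor polynomial of degree $d-1$ at $x$ plus a remainder $\mathcal R(X,x)$. By (A.5) and (A.6), the polynomial is reproduced up to an error $O(t^{-\alpha_{d-1}})=O(t^{-\beta-2a})$, which is due to the initial matrix $I$.

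For $|X-x|\le h_s$ we have $|\mathcal R|\le Ch_s^d$ and

$$|\partial_x\mathcal R|=|m_j^{(d)}(x)|\,|X-x|^{d-1}/(d-1)!\le Ch_s^{d-1}.$$

By the remark after (A.2), the bias $\widetilde{\mathcal S}^j_b[m_j(X^j)]_t-m_j$ is uniformly $O(t^{-\beta})$ and has oscillation $O(t^{-\beta-\tau})$.

Moreover, $\mathcal R=m_j^{(d)}(x)(X-x)^d/d!+o(h_s^d)$ uniformly. So the remainder contributes

$$c^dt^{-\beta}m_j^{(d)}(x)\,M_{i+d}[1]_t/d!+o(t^{-\beta})$$

to the $i$th sum in (A.5). By (A.4) and (A.6), $t^\beta$ times the bias converges boundedly on $(0,1)$ to

$$\frac{c^d}{d!}\,m_j^{(d)}\sum_iq_i\frac{\nu_{i+d}}{\alpha_{i+d}}.$$

The sum equals the second integral in (3.1). Finally, (A.7) and $P_tm_j=O(t^{-1/2}\log2t)$ show that the centered bias has finite $\|\cdot\|_\beta$ norm and equals $t^{-\beta}(B_j+o(1))$ in $L^2$.

**Noise.** Let $\mathcal N=(\widetilde{\mathcal S}^j[\epsilon])_j$. For exponents $\alpha,\alpha'\ge\beta+2a$, possibly from different values of $b$,

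$$\operatorname{Cov}\big(M_{K_i,\alpha}[\epsilon]_t(x),\,M_{K_l,\alpha'}[\epsilon]_t(x)\big)=\frac{\sigma^2}c\,t^{-2\beta}M_{K_iK_l,\,\alpha+\alpha'-2\beta}[1]_t(x), \tag{A.9}$$

where $\alpha+\alpha'-2\beta\ge4a$. So the variances are uniformly $O(t^{-2\beta})$. By (A.4) and (A.6), $t^{2\beta}\,\mathbb E\|\mathcal N_t\|^2\to V$.

The counting in the proof of (A.2) shows that the increments entering $\operatorname{osc}_tM_i[\epsilon]$ have variance $O(t^{-2\beta-\tau})$. Apply Gaussian tail bounds at integer times on a grid of polynomially small mesh. Between grid points, use the Lipschitz property of $K_i$ and $|\epsilon_s|=O(\log2s)$. The Borel–Cantelli lemma and (A.6) give, almost surely,

$$\|\mathcal N_t\|_\infty=O(t^{-\beta}\log2t),\qquad\operatorname{osc}_t\mathcal N=O(t^{-\beta-\tau/2}\log2t).$$

Since $\tau/2>\eta$, (A.7) gives $\|\mathcal S[\epsilon]\|_\gamma<\infty$ for $\gamma<\beta$. It also gives $\mathcal S[\epsilon]_t=\Pi\mathcal N_t+o(t^{-\beta})$.

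By (A.9), the observations with $s\le\sqrt t$ contribute variance $O(t^{-2\beta-2a})$. The others contribute no covariance between points more than $2ct^{-a/2}$ apart. By the Schur test, the covariance operator of each component of $t^\beta\mathcal N_t$ has norm $O(t^{-a/2})$. The same bound therefore holds for the $p$-tuple.

Gaussian concentration and the Borel–Cantelli lemma now give $\|t^\beta\mathcal N_t\|^2\to V$ almost surely. They also give $\langle t^\beta\mathcal N_t,g\rangle\to0$ for all $g$ in a countable dense set, and hence weak convergence to zero. As $I-\Pi$ has finite rank, $\mathcal S[\epsilon]_t=\mathcal N_t+o(t^{-\beta})$. Adding the bias completes the proof. □

### A.3. Proof of Lemma 3.3

Write $w(u)=\sum_lw_lu^{\chi_l-1}$, a finite sum with every $\chi_l\ge\beta+2a$. Let $\boldsymbol w=(w_l)$, let $\boldsymbol 1$ be the vector of ones, and put

$$J_\mu=\operatorname{diag}(\chi_l)+\mu\boldsymbol 1\boldsymbol w^T.$$

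Along an eigenvector of $T$ with eigenvalue $\mu$, the equation is scalar. With $x_l(t)=t^{-\chi_l}\int_1^ts^{\chi_l-1}g_s\,ds$, it is equivalent to

$$g=F-\mu\boldsymbol w^Tx,\qquad t\,\frac{dx}{dt}=-J_\mu x+F\boldsymbol 1,\qquad x(1)=0.$$

This gives uniqueness and (3.2), where $G(v)$ acts on the eigenspace as $G_\mu(v)=\boldsymbol w^Tv^{-J_\mu}\boldsymbol 1$. The formulas for a rank-one update give

$$\det(J_\mu-z)=(1+\mu W(z))\prod_l(\chi_l-z),\qquad\boldsymbol w^T(J_\mu-z)^{-1}\boldsymbol 1=\frac{W(z)}{1+\mu W(z)}. \tag{A.10}$$

The second expression is $\int_1^\infty v^{z-1}G_\mu(v)\,dv$ when $z$ is to the left of the spectrum of $J_\mu$. By the first, the eigenvalues of $J_\mu$ with real part below $\beta+2a$ are exactly the solutions of (2.4) in that region.

Since $T$ is compact, all but finitely many of its eigenvalues satisfy $|\mu|\,\|\boldsymbol 1\boldsymbol w^T\|\le a$. For these, Gronwall's inequality gives $\|v^{-J_\mu}\|\le v^{-\beta-a}$.

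For each remaining $\mu$, expand the rational function in (A.10) in partial fractions. A pole of order $i+1$ at $z$ contributes $v^{-z}$ times a polynomial in $\log v$ of degree exactly $i$. At a root we have $W(z)=-1/\mu\ne0$, so the order of the pole equals the multiplicity of the root. This proves (b), and the statements about $G$ in (a).

Finally, let $\gamma$ be as in (a). The same argument, with $a/2$ in place of $a$ in the cutoff for $\mu$, gives $\|G(v)\|\le Cv^{-\gamma-\delta}$ for some $\delta>0$. Then (3.2) gives $\|g_t\|\le Ct^{-\gamma}\|F\|_{\gamma,N}$ for $t\le N$.

Because $T$ maps $H$ boundedly into the Lipschitz functions, $(\mathcal WTg)_t$ has Lipschitz norm at most $Ct^{-\gamma}\|F\|_{\gamma,N}$. Its time derivative is uniformly at most $Ct^{-\gamma-1}\|F\|_{\gamma,N}$. The identity $g=F-\mathcal WTg$ now gives $\|g\|_{\gamma,N}\le C\|F\|_{\gamma,N}$. □
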